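# Counting the bumps of an unknown function from a convolution model: exact $L^1$ separation rates over Besov balls of smoothness below two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is blurred by a known ordinary smooth kernel of order $\delta\ge0$ and observed in Gaussian white noise. For $d\ge1$, we study the number of sign changes of $f^{(d)}$, which counts the extrema of $f$ if $d=1$ and its inflection points if $d=2$. We determine the minimax separation rate in $L^1$, logarithmic factors included, for testing that this number is at most $k$. The result holds for $f^{(d)}$ in a Besov ball $B^s_{\pi,r}(M)$ with $0<s<2$ and $\pi<\infty$, uniformly over even $k$ between $2$ and $(n\log n)^{1/(2s+2\delta+2d+1)}$. The rate is always faster than the usual rate for estimating $f^{(d)}$. A single lower confidence bound attains it for all these $k$ and all these balls.

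## 1 Motivation

The data are a path of the process
$$dY(t)=(f\star g)(t)\,dt+\varepsilon n^{-1/2}\,dW(t),\qquad t\in[0,1],\tag{1}$$
where $\star$ is periodic convolution, $W$ is a standard Brownian motion, and $\varepsilon>0$ and $g$ are known. An integer $d\ge1$ is fixed. The unknown $f$ is $1$-periodic and $f^{(d-1)}$ is absolutely continuous. The Fourier coefficients of $g$ decay polynomially with exponent $\delta$ (see (8)), and we set $\beta=\delta+d$.

Chesneau (2010) estimated $f^{(d)}$ from (1) by block thresholding, with the detection of bumps and convexity as motivation. In the dense zone of the Besov scale, the minimax root mean squared error is of order $n^{-s/(2s+2\beta+1)}$; see also Johnstone et al. (2004) and Johnstone and Paul (2014). We take up the motivating question itself: how many bumps can the data certify?

Call *pattern* a periodic step function $\varsigma$ with values $\pm1$. For an integrable periodic $u$, let $S(u)$ be the least number of jumps per period of a pattern with $\varsigma u\ge0$ almost everywhere. It is even or infinite. With $x_-=\max(-x,0)$, the $L^1$ distance from $u$ to $\{S\le k\}$ is
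$$\Delta_k(u)=\inf\Big\{\int_0^1(\varsigma u)_-\ ;\ \varsigma\text{ has at most }k\text{ jumps}\Big\}.$$
Thus $S(f')\le k$ says that $f$ has at most $k/2$ modes. Likewise, $\Delta_k(f')$ is the total movement of $f$ in the wrong direction under the best division of the circle into at most $k$ rising and falling arcs. We look for the smallest $\varphi$ at which one can test
$$S(f^{(d)})\le k\qquad\text{against}\qquad f^{(d)}\in B^s_{\pi,r}(M),\quad\Delta_k(f^{(d)})\ge\varphi .$$

Tests for the number of modes go back at least to Silverman (1981). Donoho (1988) showed, for densities, that only lower confidence bounds are possible. Multiscale methods obtain such bounds by counting individually significant increases and decreases. We refer to Chaudhuri and Marron (1999), Davies and Kovac (2001), Dümbgen and Spokoiny (2001) and, for deconvolution, Schmidt-Hieber et al. (2013). Bauer et al. (2017) study related distances to functions with few modes.

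For integral distances, the closest work concerns convex hypotheses and direct data. Juditsky and Nemirovski (2002) proved that testing positivity, monotonicity or convexity is as hard as estimation up to logarithmic factors. Blanchard et al. (2018) obtained a similar result for the orthant. To our knowledge, the exact rate for the problem above has not been published, even for unimodality with direct data.

Put
$$N_n=(n\log n)^{1/(2s+2\beta+1)},\qquad L_{n,k}=\log(eN_n/k),\qquad\theta=\frac{2(s+2\beta)}{s+1}.$$
For $0<s<2$, $1\le\pi<\infty$ and even $k\in[2,N_n]$, we prove that the answer is
$$\varphi_{n,k}=\big(n\,\log n\;L_{n,k}^{\,\theta}\big)^{-s/(2s+2\beta+1)}.\tag{2}$$
Counting is therefore easier than estimating. The rate keeps the same order from unimodality up to $k=N_n^{1-c}$, for any fixed $c>0$. It then rises to $(n\log n)^{-s/(2s+2\beta+1)}$.

The procedure collects evidence from bumps that lie below the noise level. It uses the unbiased estimation of band-limited functions of a Gaussian mean, a device employed for the $L^1$ norm by Lepski et al. (1999); see also Han et al. (2020). Carpentier and Verzelen (2019) used it to count nonzero coordinates, which is the analogue of our problem for unordered means.

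Two further ingredients are needed. The first counts oscillations on windows whose length grows with the height of the oscillation. The second is a polynomial, obtained by iterating the logistic map along nested local integrals, which transfers the lower noise of a coarse scale to a fine scale. The lower bound uses moment matching, as in Juditsky and Nemirovski (2002), with new weights that control the number of sign changes.

Section 2 collects facts on Besov balls and oscillations. Section 3 contains the assumption on $g$ and the basic statistics. Section 4 defines the confidence bound, Section 5 states the results and Section 6 proves them.

## 2 Besov balls and oscillations

### 2.1 Besov balls

Let $(\psi_{j,i})$ be a smooth periodised Meyer wavelet basis, with the scaling functions placed at the first level. For $s>0$, $\pi\in[1,\infty)$, $r\in[1,\infty]$ and $M>0$, we write $u\in B^s_{\pi,r}(M)$ if the sequence
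$$2^{j(s+1/2-1/\pi)}\Big(\sum_i|\langle u,\psi_{j,i}\rangle|^\pi\Big)^{1/\pi}$$
has $\ell^r$ norm at most $M$.

We use two standard facts for $0<s<2$ (Meyer 1992; DeVore and Lorentz 1993). First, if $u\in B^s_{\pi,r}(M)$, cutting its expansion at level $l$ gives
$$u=u_1+u_2,\qquad4^{-l}\|u_1''\|_1+\|u_2\|_1\le C2^{-ls}.\tag{3}$$
Second, with $C$ independent of $h\in(0,1]$,
$$\|u\|_\pi+h^2\|u''\|_\pi\le h^s\quad\Longrightarrow\quad u\in B^s_{\pi,r}(C).\tag{4}$$

### 2.2 Oscillations of a sequence

Let $\lambda\ge0$. A sequence is *$\lambda$-alternating* if its successive increments alternate in sign and exceed $\lambda$ in modulus.

For a cyclic sequence $x$, let $\mathcal N_\lambda(x)$ be the largest length of a cyclically $\lambda$-alternating subsequence, or $0$ if there is none. Then $\mathcal N_0(x)$ is the number of cyclic sign changes of the increments of $x$, zeros being ignored. For a finite noncyclic sequence, let $\mathcal M_\lambda(x)=(\ell-2)_+$, where $\ell$ is the largest length of a $\lambda$-alternating subsequence.

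If $\max_i|x_i-x_i'|\le\lambda/2$, then
$$\mathcal N_{2\lambda}(x)\le\mathcal N_\lambda(x')\le\mathcal N_0(x),\tag{5}$$
$$\mathcal M_{2\lambda}(x)\le\mathcal M_\lambda(x')\le\mathcal M_0(x).\tag{6}$$
If a cyclic sequence is cut into windows $I$ of consecutive indices, then
$$\sum_I\mathcal M_0(x_{|I})\le\mathcal N_0(x),\qquad\mathcal N_\lambda(x)\le\sum_I\big(\mathcal M_\lambda(x_{|I})+2\big).\tag{7}$$

## 3 Preliminary study

In Sections 3 and 4, constants depend only on $g$, $d$ and $\varepsilon$.

### 3.1 Ordinary smooth assumption on $g$

We assume that, for some $\delta\ge0$, the Fourier coefficients of the real kernel $g$ satisfy
$$c(1+|\ell|)^{-\delta}\le|\mathcal F(g)(\ell)|\le C(1+|\ell|)^{-\delta},\qquad\ell\in\mathbb Z.\tag{8}$$
The kernel may be a distribution, so direct observation is included. We write
$$u=f^{(d)},\qquad U=f^{(d-1)},\qquad a=\beta-1/2\ge1/2.$$
Note that $\theta/2=1+2a/(s+1)$.

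### 3.2 Linear statistics

Let $\nu=\lceil\beta\rceil+2$ and let $B_\nu$ be the cardinal B-spline of order $\nu$, supported on $[0,\nu]$. Fix an even smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\nu,\nu]$ and supported on $[-2\nu,2\nu]$. For $i\in\mathbb Z/2^j\mathbb Z$, define
$$U_{j,i}=2^j\int_{\mathbb R}U(x)B_{\nu-1}(2^jx-i)\,dx,\qquad m_{j,i}=U_{j,i+1}-U_{j,i}=\int_{\mathbb R}u(x)B_\nu(2^jx-i)\,dx,$$
$$y_l(t)=\int_{\mathbb R}u(x)\chi(2^l(x-t))\,dx=-2^l\int_{\mathbb R}U(x)\chi'(2^l(x-t))\,dx.$$
The weight defining $m_{j,i}$ is symmetric about $t_i=(i+\nu/2)2^{-j}$.

Let $\phi$ belong to the periodic Sobolev space $H^{\beta-1}$. Division by $\mathcal F(g)$ in the Fourier domain gives an unbiased Gaussian estimator of $\langle U,\phi\rangle$. It is linear in $\phi$ and, by (8), has variance at most $Cn^{-1}\|\phi\|^2_{H^{\beta-1}}$. This defines $\widehat U_{j,i}$, $\widehat m_{j,i}$ and $\widehat y_l(t)$.

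Take $\phi=\sum_ic_i2^l\phi_0(2^l(\cdot-t)-i)$, periodised, with $\phi_0=B_{\nu-1}$ or $\chi'$. Bounded overlap gives $\|\phi^{(v)}\|_2^2\le C2^{l(2v+1)}\sum c_i^2$ for $v=0$ and $v=\lceil\beta\rceil$. By interpolation, with $\sigma_l=C_0n^{-1/2}2^{al}$ and a suitable $C_0$,
$$\operatorname{Var}\Big(\sum_{i=1}^{2^l}c_i\widehat U_{l,i}\Big)\le\sigma_l^2\sum_ic_i^2,\qquad\operatorname{Var}\Big(\sum_{i=1}^{2^l}c_i\widehat y_l(t+i2^{-l})\Big)\le\sigma_l^2\sum_ic_i^2.\tag{9}$$

### 3.3 Band-limited functions

A bounded continuous function on $\mathbb R^D$ has *type* $(\tau_l)$ if its Fourier transform, in angular frequency, is supported in $\prod_l[-\tau_l,\tau_l]$.

**Lemma 1.** *Let $X$ be Gaussian with mean $x$ and known covariance $\Gamma$, and let $F$ have type $(\tau_l)$. Suppose either that $\Theta^2\ge\sum_lb_l\tau_l^2$ with $\Gamma\preceq\operatorname{diag}(b_l)$, or that $\Theta\ge\sum_l\tau_l\Gamma_{ll}^{1/2}$. Then there is a function $F^*$, not depending on $x$, such that*
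$$EF^*(X)=F(x),\qquad\|\partial_lF^*\|_\infty\le\tau_l\,e^{\Theta^2/2}\|F\|_\infty .$$

For an integer $P\ge1$, let $\eta^{(P)}$ have density proportional to $\big(\sin(x/2P)/x\big)^{2P}$. This density has type $1$. Since $\int(\sin y/y)^{2P}dy\ge cP^{-1/2}$,
$$\mathbb P(|\eta^{(P)}|\ge x)\le(CP/x)^P,\qquad x>0.\tag{10}$$

Let $q=2^p$ with $p\in\mathbb N$, and put $\zeta(x)=\mathbb P(|x+\eta^{(4q)}/(Cq)|\le1/2)$ with $C$ large. This function has type $Cq$ and takes values in $[0,1]$. By (10),
$$\zeta(x)\ge1-e^{-q}/4\ \text{ if }|x|\le1/4,\qquad\zeta(x)\le(4|x|)^{-4q}\ \text{ if }|x|\ge1.\tag{11}$$
For $z=(z_0,\dots,z_p)$, define
$$V_0=1,\qquad V_{v+1}=4V_v(1-z_vV_v),\qquad Q_v=z_vV_v,$$
$$G(z)=Q_p^2\prod_{v=0}^p\zeta(z_v/\Lambda_v),\qquad\Lambda_v=2^{\,v+a(v^2+2v)}.$$
If all the $z_v$ are equal, $(Q_v)$ is an orbit of the logistic map and $Q_p$ is a shifted Chebyshev polynomial of degree $q$. In general, the degree of $Q_p$ in $z_v$ decreases geometrically with $v$. Later coordinates may therefore be much noisier than earlier ones.

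**Lemma 2.** *There is a constant $C_1\ge2$ such that the following hold for all $p$.*

1. *$0\le G\le e^{C_1q}/2$, and $G$ has type $(Cq/\Lambda_v)$.*
2. *$G(z)\le1$ if $z_0\ge\dots\ge z_p\ge0$, and $G(z)\le4$ if $\max_v|z_v|\le q^{-2}$.*
3. *Let $P\ge1$ and $0\le v_0\le p-P$. Suppose that $|z_v|\le8^{-v-1}$ for $v<v_0$, and that $z_v=-y\in[-1/8,0)$ for $v\ge v_0$. Then $G(z)\ge c_P(q^2y)^{2^{P+1}}$, where $c_P>0$ depends only on $P$.*

Finally, put $w(x)=\mathbb P(x+\eta^{(q)}/(Cq)\ge-1/2)$, with $C$ large in terms of $C_1$. This function has type $Cq$, takes values in $[0,1]$, and satisfies
$$w\ge1/2\ \text{ on }[0,\infty),\qquad w\le e^{-C_1q}\ \text{ on }(-\infty,-1].\tag{12}$$

## 4 The lower confidence bound

Let $c_0=1/(2\beta+6)$ and $\mathcal J=\{j\in\mathbb N;\ n^{c_0}\le2^j\le n\}$. For a small constant $c_1>0$, fixed in Proposition 1, put
$$\gamma_j=\sigma_j/\sqrt{c_1\log n}.$$

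**Window statistics.** Let $j\in\mathcal J$ and let $D\in[2,(\log n)^2]$ be a power of two. Set $\lambda=\gamma_jD^{2/3}$. For $x\in\mathbb R^D$, define
$$F_{j,D}(x)=E\,\mathcal M_\lambda\big(x+\gamma_j\sqrt D\,\eta\big),$$
where $\eta$ has independent coordinates distributed as $\eta^{(12)}$.

This function takes values in $[0,D]$ and has type $1/(\gamma_j\sqrt D)$ in each coordinate. By (10), the probability that some coordinate is perturbed by more than $\lambda/2$ is at most $C/D$. So (6) gives a constant $C_2$ with
$$\mathcal M_{2\lambda}(x)-C_2\le F_{j,D}(x)\le\mathcal M_0(x)+C_2.\tag{13}$$
Cut $\mathbb Z/2^j\mathbb Z$ into windows $I$ of length $D$. Using Lemma 1 with $b_l=\sigma_j^2$, set
$$\widehat R_{j,D}=2^{-j}\sum_IF_{j,D}^*\big((\widehat U_{j,i})_{i\in I}\big).$$

**Nested statistics.** A tuple $\kappa=(j,l_0,l_1,q,\rho)$ is *admissible* if $j,l_0,l_1\in\mathcal J$, $q=2^p\le c_1\log n$, $\rho\in2^{\mathbb Z}$, and
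$$l_0+2\le l_1\le j,\qquad\max(\gamma_{l_1}/q,\ q\gamma_{l_0})\le\rho\le q\gamma_j.\tag{14}$$
For $i\in\mathbb Z/2^j\mathbb Z$, let $\bar t_i$ be the left endpoint of the half-open dyadic interval of length $2^{-l_0}$ containing $t_i$. Form the vector $X_i=(\bar y,m,x_0,\dots,x_p)$, where
$$\bar y=y_{l_0}(\bar t_i),\qquad m=m_{j,i},\qquad x_v=\begin{cases}y_{l_1+v^2+2v}(t_i)&\text{if }l_1+v^2+2v<j,\\ m_{j,i}&\text{otherwise.}\end{cases}$$
Let $\widehat X_i$ be its unbiased Gaussian estimator. Define $F_\kappa(X)=\Psi(X)+\Psi(-X)$ with
$$\Psi(\bar y,m,x)=w\Big(\frac{\bar y}\rho\Big)\Big[G\Big(\frac x{\rho q^2}\Big)+e^q\,w\Big(-\frac m{q\gamma_j}-2\Big)\Big].$$
The first factor selects the local sign of $u$. The bracket responds to a value of $m$ with the opposite sign. Set
$$\widehat R_\kappa=2^{-j}\sum_iF^*_{\kappa,i}(\widehat X_i),$$
where $F^*_{\kappa,i}$ comes from the second case of Lemma 1, applied with the covariance of $\widehat X_i$.

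**The bound.** Let $\widehat k_n$ be the largest of the numbers
$$\mathcal N_{4\sigma_j\sqrt{\log n}}(\widehat U_j),\qquad2^j\Big(\widehat R_{j,D}-\frac{C_2+1}D\Big),\qquad\frac{2^{l_0}e^{-C_1q}}{10\nu}\,\mathbf 1\{\widehat R_\kappa>9\},\tag{15}$$
over all $j$, $D$ and admissible $\kappa$. It does not depend on $k$, $s$, $\pi$, $r$ or $M$.

**Remark 1.** The first term of (15) counts individually significant oscillations, as multiscale methods do. Used alone in the proof below, it gives the separation $(\log n/n)^{s/(2s+2\beta+1)}$. The other two terms give the improvement to (2). We make no claim about their computational cost.

## 5 Main results

The first theorem concerns the validity and the power of $\widehat k_n$.

**Theorem 1.** *Consider (1) with $d\ge1$, and assume (8). For $n$ large enough and every $f$ with $f^{(d-1)}$ absolutely continuous, there is an event $\Omega$ of probability at least $1-n^{-c_0/4}$ with the following properties.*

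1. *On $\Omega$, $\widehat k_n\le S(f^{(d)})$.*
2. *Let $s\in(0,2)$, $\pi\in[1,\infty)$, $r\in[1,\infty]$ and $M>0$. There are $C$ and $n_0$, independent of $f$, such that if $n\ge n_0$ and $f^{(d)}\in B^s_{\pi,r}(M)$, then on $\Omega$, for all even $k\in[2,N_n]$,*
$$\Delta_k(f^{(d)})\ge C\varphi_{n,k}\quad\Longrightarrow\quad\widehat k_n>k.$$

Thus both errors of the test $\mathbf 1\{\widehat k_n>k\}$ tend to zero at separation $C\varphi_{n,k}$. The second theorem shows that no test has a better rate, even if the ball is known and the null hypothesis is restricted to it.

**Theorem 2.** *Consider (1) with $d\ge1$, and assume (8). Let $s\in(0,2)$, $\pi\in[1,\infty)$, $r\in[1,\infty]$, $M>0$ and $\alpha\in(0,1)$. There is $c>0$ such that, for $n$ large enough, every even $k\in[2,N_n]$ and every test $\Phi$,*
$$\sup_{\substack{f^{(d)}\in B^s_{\pi,r}(M)\\ S(f^{(d)})\le k}}E_f\Phi\ +\sup_{\substack{f^{(d)}\in B^s_{\pi,r}(M)\\ \Delta_k(f^{(d)})\ge c\varphi_{n,k}}}E_f(1-\Phi)\ \ge\ 1-\alpha .$$

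Under these assumptions, (2) is the minimax separation rate, and adaptation does not change its order.

**Remark 2.** The range of $k$ is the natural one. By (19) below, every member of the ball satisfies $\Delta_k\le Ck^{-s}$, and this bound meets (2) when $k$ is of order $N_n$.

The restriction $s<2$ comes from our use of nonnegative weights, and we do not determine the rate for $s\ge2$. The next result shows that a bound valid for all $f$ needs some upper limit on $s$.

**Theorem 3.** *Consider (1) with $d\ge1$, and assume (8). For every Besov ball and every $\alpha\in(0,1)$, there is $c>0$ with the following property. For $n$ large enough, there are $f_0$ and $f_1$ whose laws in (1) are within $\alpha$ in total variation, such that $S(f_0^{(d)})\le2$, $f_1^{(d)}$ lies in the ball, and*
$$\Delta_2(f_1^{(d)})\ge cn^{-3/(2\beta+5)}.$$
*In particular, no statistic has both properties of Theorem 1 when $s>3(2\beta+1)/(2\beta-1)$.*

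## 6 Proofs

The constants $c$ and $C$ may change from line to line. They never depend on $n$, $k$ or $f$. We write $\asymp$ for equality up to such constants.

**Proof of Lemma 1.** On functions of type $(\tau_l)$ with the supremum norm, $\partial_l$ has norm at most $\tau_l$ by Bernstein's inequality. Hence $\exp(-\frac12\sum_lb_l\partial_l^2)$ has norm at most $e^{\Theta^2/2}$, and it inverts convolution with $N(0,\operatorname{diag}(b_l))$. Apply it to $F$, then convolve with $N(0,\operatorname{diag}(b_l)-\Gamma)$. The result $F^*$ is unbiased and has the same type, which gives the bound on its derivatives.

The second case reduces to the first with $b_l=\Theta\,\Gamma_{ll}^{1/2}/\tau_l$, by the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 2.** We have $1\vee|V_{v+1}|\le4(1+|z_v|)(1\vee|V_v|)^2$. Therefore
$$Q_p^2\le16^q\prod_{v=0}^p(1+|z_v|)^{2q2^{-v}}.\tag{16}$$
Now $1+|z_v|\le\Lambda_v(1+|z_v|/\Lambda_v)$ and $\sum_v2^{-v}\log\Lambda_v<\infty$. By (11), $\zeta(x)(1+|x|)^{2q2^{-v}}\le2^{2q2^{-v}}$ for all $x$. Thus $G\le e^{Cq}$. Multiplication by a polynomial does not enlarge the support of a Fourier transform. This proves part 1.

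Let $z_0\ge\dots\ge z_p\ge0$. If $z_0\le1$, induction gives $V_v\ge0$ and $Q_v\in[0,1]$, because
$$0\le Q_{v+1}\le z_vV_{v+1}=4Q_v(1-Q_v)\le1.$$
If $z_0>1$, then (16) gives $Q_p^2\le(4z_0)^{4q}$, and (11) gives $G\le1$.

The numbers $r_v=4^{-v}V_v$ satisfy $r_0=1$ and $r_{v+1}=r_v(1-4^vz_vr_v)$. If all $|z_v|\le4^{-p}$, induction gives $|r_v|\le e^{2/3}<2$, so $|Q_p|\le2$. This proves part 2.

In part 3, the same recursion gives $r_v\in[1/2,2]$ for $v\le v_0$, since the $v$-th factor is within $2^{-v}/4$ of $1$. For $v\ge v_0$,
$$yV_{v+1}=4yV_v(1+yV_v)\ge\max\big(4yV_v,(yV_v)^2\big).$$
Use the first bound up to index $p-P$ and the second afterwards. This gives $|Q_p|\ge(4^{p-P}y/2)^{2^P}$. By (11), the product of the factors $\zeta$ is at least $1/2$. ∎

**Proof of Theorem 1.** We need a concentration bound, a validity statement and a deterministic inequality.

Let $\Omega$ be the event on which all the statistics $\widehat R_{j,D}$ and $\widehat R_\kappa$ are within $(\log n)^{-2}$ of their means, and $|\widehat U_{j,i}-U_{j,i}|\le2\sigma_j\sqrt{\log n}$ for all $j\in\mathcal J$ and all $i$.

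**Proposition 1 (Concentration).** *If $c_1$ is small enough, then $\mathbb P_f(\Omega)\ge1-n^{-c_0/4}$ for $n$ large enough, uniformly in $f$.*

*Proof.* If $Z$ is a Gaussian vector with covariance $\Gamma$, the Poincaré inequality gives
$$\operatorname{Var}R(Z)\le\sup_z\nabla R(z)^\top\Gamma\,\nabla R(z).$$
For a window statistic, Lemma 1 applies with $\Theta^2=c_1\log n$. With (9), this yields
$$\operatorname{Var}\widehat R_{j,D}\le2^{-j}D\,n^{c_1}c_1\log n .$$

For a nested statistic, the types in $\bar y$, $m$ and $x_v$ are $Cq/\rho$, $C/\gamma_j$ and $C/(\rho q\Lambda_v)$. The corresponding standard deviations are at most $\sigma_{l_0}$, $2\sigma_j$ and $2\sigma_{l_1}2^{a(v^2+2v)}$. By (14), the sum of the products is at most $\Theta=C\sqrt{c_1\log n}$, where $C$ does not depend on $c_1$.

Consider one coordinate of $\widehat X_i$, of level $l\in[l_0,j]$, and coefficients $|c_i|\le1$. Split the indices $i$ into the $2^{j-l}$ residue classes modulo $2^{j-l}$ and apply (9) to each class. The weighted average of this coordinate, with weights $2^{-j}c_i$, then has standard deviation at most $2\sigma_l2^{-l/2}$. Summing over the coordinates gives
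$$(\operatorname{Var}\widehat R_\kappa)^{1/2}\le C2^{-l_0/2}\,\Theta\,e^{C_1q+\Theta^2/2}.$$

For small $c_1$ and large $n$, all these variances are at most $n^{-c_0/2}$. The number of statistics is bounded by a power of $\log n$, so Chebyshev's inequality controls them all. The conditions on $\widehat U_{j,i}$ fail with probability at most $4/n$. ∎

**Proposition 2 (Validity).** *On $\Omega$, $\widehat k_n\le S(u)$.*

*Proof.* We first recall the variation diminishing property of B-splines, in the form
$$\mathcal N_0(U_j)\le S(u).\tag{17}$$
The argument is that of Lane and Riesenfeld (1983). Since $B_\nu(x)=2^{1-\nu}\sum_v\binom\nu vB_\nu(2x-v)$, the sequence $m_j$ is obtained from $m_{j'}$, for $j'>j$, by repeatedly adding neighbours, rescaling and deleting entries. None of these operations increases the number of cyclic sign changes.

Apply the same operations to the integrals of $u$ over the dyadic intervals of length $2^{-j'}$. These integrals have at most $S(u)$ sign changes. The result tends to $m_j$ as $j'\to\infty$, by the uniform convergence of B-spline subdivision. This proves (17).

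The first term of (15) is at most $S(u)$ by (5) and (17). The second is at most $S(u)$ by (13), (7), (17) and $(\log n)^{-2}\le1/D$.

For the third, suppose that $u\ge0$ on the support of $\chi(2^{l_0}(\cdot-\bar t_i))$. The weights are nested, so
$$\bar y\ge x_0\ge\dots\ge x_p\ge m\ge0.$$
Lemma 2 and (12) give $\Psi(X_i)\le2$. If $\bar y\ge\rho$, they also give $\Psi(-X_i)\le1$. If $\bar y<\rho$, all the coordinates are at most $\rho\le q\gamma_j$, and $\Psi(-X_i)\le5$. Hence $F_\kappa(X_i)\le7$. By symmetry, the same holds if $u\le0$ on this support.

The remaining indices form a fraction at most $5\nu S(u)2^{-l_0}$ of all indices, and $F_\kappa\le2e^{C_1q}$ everywhere. Thus
$$E\widehat R_\kappa\le7+10\nu S(u)2^{-l_0}e^{C_1q}.$$
On $\Omega$, the inequality $\widehat R_\kappa>9$ forces $E\widehat R_\kappa>8$. Then $S(u)>2^{l_0}e^{-C_1q}/(10\nu)$. ∎

For a cyclic sequence $m$, let $\Delta_k(m)$ be the minimum of $\sum_i(\varsigma_im_i)_-$ over sign sequences $\varsigma$ with at most $k$ cyclic changes. The next proof uses the cancellation step of topological persistence (Edelsbrunner et al. 2002).

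**Proposition 3 (Merging).** *Let $k$ be even, let $\lambda_0>0$, and let $\varsigma$ be a sign sequence with $S_0$ cyclic changes. Then*
$$\Delta_k(m_j)\le\sum_i(\varsigma_im_{j,i})_-+\lambda_0S_0+\int_{\lambda_0}^\infty\big(\mathcal N_\lambda(U_j)-k\big)_+\,d\lambda .$$

*Proof.* Suppose that the current sequence has $2t>k$ changes. On each of its $2t$ arcs of constant sign, form the sum of the $\varsigma_im_{j,i}$. Let $h_t$ be the smallest of these sums, and reverse the sign on its arc. This removes two changes and adds $h_t$ to $\sum_i(\varsigma_im_{j,i})_-$. If $h_t>\lambda\ge0$, the endpoints of the arcs show that $\mathcal N_\lambda(U_j)\ge2t$.

Repeat until at most $k$ changes remain. The total added cost is at most $\int_0^\infty\#\{t;\ h_t>\lambda\}\,d\lambda$. The integrand is bounded both by $S_0$ and by $(\mathcal N_\lambda(U_j)-k)_+$. ∎

Part 1 of the theorem is now proved. For part 2, we work on $\Omega$, assume that $\widehat k_n\le k$, and show that $\Delta_k(u)\le C\varphi_{n,k}$.

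Write $L=L_{n,k}$, so that $1\le L\le\log n$ for large $n$. Choose $j$ with $2^j$ within a factor $2$ of $(n\log n\,L^\theta)^{1/(2s+2\beta+1)}$. Put $b=2^{-j(s+1)}$ and $m_i=m_{j,i}$. Then $j\in\mathcal J$ and
$$\varphi_{n,k}\asymp2^jb,\qquad\gamma_j\asymp bL^{\theta/2}.$$

*Step 1: discretisation.* For $l\le j$, let
$$e_l(i)=2^l\inf_{\Pi\text{ affine}}\int_{|x-t_i|\le2\nu2^{-l}}|u-\Pi| .$$
In the notation of (3), the infimum is at most the integral of $|u_2|+C4^{-l}|u_1''|$ over the same interval. Each point belongs to at most $C2^{j-l}$ of these intervals. Hence
$$2^{-j}\sum_ie_l(i)\le C2^{-ls}.\tag{18}$$

Let $\bar u$ be the piecewise linear function with values $2^jm_i$ at the points $t_i$. This construction is local and reproduces affine functions. So $\|u-\bar u\|_1\le C2^{-j}\sum_ie_j(i)$.

Given a sign sequence $\varsigma$ with at most $k$ changes, replace by zero the nodal values that disagree with it. The new function has at most $k$ sign changes, and lies within $\sum_i(\varsigma_im_i)_-$ of $\bar u$ in $L^1$. Therefore
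$$\Delta_k(u)\le\Delta_k(m_j)+C2^{-js}.\tag{19}$$
It remains to prove that $\Delta_k(m_j)\le C2^jb$.

*Step 2: tall oscillations.* We claim that
$$\mathcal N_\lambda(U_j)\le k+C2^j(\gamma_j/\lambda)^{3/2},\qquad\lambda>0.$$
This is trivial for $\lambda<4\gamma_j$. For $\lambda\ge8\sigma_j\sqrt{\log n}$, it follows from (5) and the first term of (15).

Otherwise, let $D$ be the largest power of two with $2\gamma_jD^{2/3}\le\lambda$. Then $2\le D\le(\log n)^2$. By (7), (13) and the second term of (15),
$$\mathcal N_\lambda(U_j)\le2^jE\widehat R_{j,D}+(C_2+2)2^j/D\le k+(2C_2+4)2^j/D .$$
This proves the claim. Take $\lambda_0=\gamma_jL^\theta\asymp bL^{3\theta/2}$. Then
$$\int_{\lambda_0}^\infty\big(\mathcal N_\lambda(U_j)-k\big)_+d\lambda\le C2^j\gamma_jL^{-\theta/2}\le C2^jb.\tag{20}$$

If $L$ is at most a fixed constant $L_0$, Proposition 3 with $\varsigma_i=\operatorname{sign}m_i$ and $S_0\le2^j$ ends the proof. (We take $\operatorname{sign}0=1$.) From now on $L>L_0$, with $L_0$ large.

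*Step 3: a preliminary sign sequence.* Put $c_2=\min(c_1,1/(2C_1))$. Choose $q=2^p\in(c_2L/2,c_2L]$ and
$$l_0=j-\lceil(2\theta+4)\log_2L\rceil .$$
Since $s<2$, we have $l_0\in\mathcal J$ for large $n$. Since $a\ge1/2$, we have $q\gamma_{l_0}\le b/2$. Moreover,
$$k=N_ne^{1-L}<2^{l_0}e^{-C_1q}/(10\nu).$$
Thus every admissible $\kappa$ with these values of $j$, $l_0$ and $q$ has $\widehat R_\kappa\le9$.

Let $\varsigma_i=\operatorname{sign}y_{l_0}(\bar t_i)$. This sequence has at most $2^{l_0}$ changes. Since $\Psi\ge0$, for each such $\kappa$,
$$2^{-j}\sum_i\Psi(\varsigma_iX_i)\le E\widehat R_\kappa\le10.\tag{21}$$
In each term, the first factor of $\Psi$ is at least $1/2$.

Call $i$ *exceptional* if $\varsigma_im_i\le-2q\gamma_j$. The choice $l_1=j$, with $\rho$ within a factor $2$ of $\gamma_j$, is admissible. So (12) and (21) show that there are at most $40e^{-q}2^j$ exceptional indices.

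*Step 4: the other indices with the wrong sign.* Fix $\vartheta>0$ with $\vartheta(1+\theta/2)\le1/2$ and $\vartheta(1+a)\le1/2$. Let $T_0$ be a large power of two. For each power of two $T\ge T_0$ with $bT\le2q\gamma_j$, put
$$I_T=\{i;\ bT<-\varsigma_im_i\le2bT\}.$$
We prove that
$$\#I_T\le C2^j\big(T^{-1-\vartheta s}+T^{-2}\big).\tag{22}$$

Choose $l_1$ and $\rho\in2^{\mathbb Z}$ so that, within factors $2$,
$$2^{l_1-j}=T^\vartheta L^{-2/(s+1)},\qquad\rho=bT^{1-\vartheta}.$$
Since $T\le CL^{1+\theta/2}$ and $2/(s+1)>2/3$, we have $l_0+2\le l_1\le j$. Also $\gamma_{l_1}/q\asymp bT^{\vartheta a}$ and $b/2\le\rho\le4q\gamma_jT^{-\vartheta}$. So (14) holds if $T_0$ is large.

The averages $2^ly_l(t_i)/\int\chi$ and $2^jm_i$ all reproduce affine functions at $t_i$. Those at levels $l$ and $l+1$ therefore differ by at most $Ce_l(i)$, and the two at level $j$ differ by at most $Ce_j(i)$. With $\bar e(i)=\sum_{l=l_1}^je_l(i)$, we get
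$$|y_l(t_i)|\le C2^{-l}\big(2^j|m_i|+\bar e(i)\big),\qquad l_1\le l\le j.\tag{23}$$
For $i\in I_T$,
$$\frac{2^{j-l_1}|m_i|}{\rho q^2}\le CL^{-2s/(s+1)}.\tag{24}$$

Let $c_3$ be a small constant. By (18) and Markov's inequality, the fraction of indices with $\bar e(i)>c_32^{l_1}\rho q^2$ is at most
$$\frac{C2^{-l_1(s+1)}}{\rho q^2}\le\frac{CbL^2T^{-\vartheta(s+1)}}{bT^{1-\vartheta}L^2}=CT^{-1-\vartheta s}.$$

Consider any other $i\in I_T$. Put $z_v=\varsigma_ix_v/(\rho q^2)$, and let $v_0$ be the first $v$ with $l_1+v^2+2v\ge j$. Since $v^2+2v\ge3v$, (23) and (24) give $|z_v|\le8^{-v-1}$ for $v<v_0$, provided $c_3$ is small and $L_0$ is large. For $v\ge v_0$, we have $z_v=-y$ with $y\le1/8$ and $q^2y\ge T^\vartheta/2$.

Fix $P$ with $2^P\ge1/\vartheta$. We have $v_0\le C\sqrt{\log L}$ and $p\ge\log_2L-C$, so $v_0\le p-P$ for large $L_0$. Part 3 of Lemma 2 gives $\Psi(\varsigma_iX_i)\ge cT^2$. By (21), there are at most $C2^jT^{-2}$ such indices. This proves (22).

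*Step 5: conclusion.* Reverse $\varsigma_i$ at the exceptional indices, and call the result $\varsigma'$. By (22),
$$\sum_i(\varsigma_i'm_i)_-\le2^jbT_0+\sum_T2bT\,\#I_T\le C2^jb.$$
The number $S_0$ of changes of $\varsigma'$ is at most $2^{l_0}+80e^{-q}2^j$. Hence
$$\lambda_0S_0\le C2^jb\,L^{3\theta/2}\big(L^{-2\theta-4}+e^{-c_2L/2}\big)\le C2^jb.$$
Proposition 3, (20) and (19) now give $\Delta_k(u)\le C\varphi_{n,k}$. Theorem 1 is proved. ∎

**Proof of Theorem 2.** We start with two priors for the mass of a single bump.

**Lemma 3.** *For each integer $P\ge1$, there is a constant $C$ with the following property. For all odd integers $1\le L\le K$, there are probability measures $\mu_0,\mu_1$ on $[-KL,KL]$ with equal moments up to order $K$, such that*
$$\mu_1(\{-1\})\ge1/C,\qquad\int|x|^P\,d(\mu_0+\mu_1)\le C,$$
$$\mu_0(\mathbb R\setminus[0,L^2])\le Ce^{-L},\qquad\int_{[0,L^2]}xe^{x/L}\,d\mu_0\le C.$$

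*Proof.* Let $\mathcal W(x)=(1+|x|)^Pe^{x/L}$ on $[0,L^2]$, and $\mathcal W(x)=(1+|x|)^Pe^L$ elsewhere. We first show that a polynomial $\Pi$ of degree at most $K$ with $|\Pi|\le\mathcal W$ on $[-KL,KL]$ satisfies $|\Pi(-1)|\le C$.

For odd $m$, let $E_m(y)=\mathsf T_m(y)/(my)$, where $\mathsf T_m$ is the Chebyshev polynomial. Then $E_m$ is an even polynomial, and $|E_m(y)|=|\sin(m\arcsin y)/(my)|$. Consequently:

- $|E_m(y)|\le\min(1,1/(m|y|))$ on $[-1,1]$;
- $|E_m|\ge\sin1$ on $[-1/m,1/m]$;
- $|E_m|\ge1$ on the imaginary axis.

Put $\Pi_1(x)=\Pi(x)E_K(x/KL)^P$. It has degree at most $(P+1)K$ and is bounded by $(1+L)^Pe^L$ on $[-KL,KL]$. Also $|\Pi_1(-1)|\ge c|\Pi(-1)|$.

By Bernstein's growth lemma, a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $(|z|+\sqrt{1+|z|^2})^m\le e^{m|z|}$ at any complex $z$. So $|\Pi_1(z)|\le e^{CL}$ for $|z|\le2L^2$. By Cauchy's estimates, a Taylor polynomial $\Pi_2$ of degree at most $CL$ is within $1$ of $\Pi_1$ on $|z|\le L^2$. In particular, $|\Pi_2|\le2\mathcal W$ on $[0,L^2]$.

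The polynomial
$$\Pi_3(x)=\Pi_2(x)\,(1-x/L^2)^L\,E_L(\sqrt x/L)^{2P}$$
has degree at most $CL$ and is bounded by $2^{P+1}$ on $[0,L^2]$. The extremal property of Chebyshev polynomials gives
$$|\Pi_2(-1)|\le|\Pi_3(-1)|\le2^{P+1}\,\mathsf T_{\lceil CL\rceil}(1+2/L^2)\le C.$$
Hence $|\Pi(-1)|\le C$.

Apply the Hahn–Banach and Riesz theorems on the disjoint union of $[-KL,0]$, $[0,L^2]$ and $[L^2,KL]$, with the weight extended continuously to each piece. We obtain a signed measure $\mu=\mu_+-\mu_-$ on $[-KL,KL]$ such that $\int\mathcal W\,d|\mu|\le C$ and $\int\Pi\,d\mu=\Pi(-1)$ whenever $\deg\Pi\le K$.

The measures $\mu_+$ and $\delta_{-1}+\mu_-$ have equal moments up to order $K$, and their common mass lies in $[1,C]$. Normalising them gives $\mu_0$ and $\mu_1$. ∎

*The functions.* Take $P=\lceil\pi\rceil$, and let $A\ge3$ be a large constant. Let $L$ and $K$ be the least odd integers above $AL_{n,k}$ and $A\log n$, so that $L\le K$. Put
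$$h=(n\log n\,L^\theta)^{-1/(2s+2\beta+1)},\qquad b=h^{s+1},\qquad J=\lfloor L^{2/(s+1)}\rfloor\le L^2,\qquad H=4Jh.$$

Place $\lfloor1/(2H)\rfloor$ consecutive cells of length $H$ in $[0,1/2]$. Divide the left half of each cell into $J$ pairs $(I_i,I_i')$ of adjacent intervals of length $h$. The total number of pairs is $N\asymp1/h$. Call the right half of a cell its *reservoir*.

Fix a smooth probability density $\omega$ with compact support in $(0,1)$. For an interval $I$, let $\omega_I$ be its affine transport to $I$, again of mass $1$. If $R$ is the reservoir of the cell containing $I_i$, put
$$\phi_i=\omega_{I_i}-p_i\,\omega_R.$$
Here $p_i$ is the polynomial of degree at most $\lceil\beta\rceil$ that makes $\phi_i$ orthogonal to all polynomials of that degree. Rescaling the cell to $[0,1]$ shows that $H^v|p_i^{(v)}|\le C_3$ on $R$ for $v\le2$.

For $\xi\in\mathbb R^N$, define
$$u_\xi=c_4\,b\Big[\sum_i(\xi_i\phi_i+\omega_{I_i'})+C_4L^2\sum_R\omega_R-Z\,\omega_{[1/2,1]}\Big].$$
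The number $Z>0$ makes the integral vanish, and does not depend on $\xi$. Let $f_\xi$ be the periodic function of mean zero with $f_\xi^{(d)}=u_\xi$.

Under the null and alternative priors, the $\xi_i$ are independent with laws $\mu_0$ and $\mu_1$ respectively. We choose $C_4$ large, then $A$ large, then $c_4$ small.

*Membership of the ball.* Under either prior, $N^{-1}\sum_i|\xi_i|^\pi\le C/\alpha$ with probability at least $1-\alpha/5$. On this event, apply (4) at scale $h$ to the part of $u_\xi$ carried by the pairs. Apply it at scale $H$ to the part carried by the reservoirs, using $J\le L^2$ and $bL^2/H\asymp H^s$. Finally, $bZ\le CH^s$. Thus $u_\xi\in B^s_{\pi,r}(M)$ if $c_4$ is small.

*Sign changes under the null prior.* Call a cell *regular* if all its $\xi_i$ lie in $[0,L^2]$ and their sum is at most $C_4L^2/C_3$. On such a cell $u_\xi\ge0$.

Lemma 3 gives $\int_{[0,L^2]}e^{x/L}d\mu_0\le1+C/L$. For large $C_4$, a cell is therefore irregular with probability at most
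$$CJe^{-L}+e^{-C_4L/C_3}(1+C/L)^J\le CJe^{-L}.$$
On a reservoir, $u_\xi$ is $\omega_R$ times a polynomial of degree at most $\lceil\beta\rceil$. So an irregular cell adds at most $CJ$ sign changes. Since $1/h\le N_nL^C$ and $N_ne^{-L/2}\le k$,
$$E\big(S(u_\xi)-2\big)_+\le CL^2e^{-L}/h\le Ck\,L^Ce^{-L/2}.$$
Both $S(u_\xi)$ and $k$ are even, so $S(u_\xi)>k$ implies $S(u_\xi)-2\ge k$. By Markov's inequality, this has probability at most $\alpha/5$ for large $A$.

*Distance under the alternative prior.* For large $n$, with probability at least $1-\alpha/5$, at least $cN$ of the $\xi_i$ equal $-1$. Since $N\asymp N_nL^{\theta/(2s+2\beta+1)}$, we have $cN\ge2k$ for large $A$.

On each such pair, $u_\xi$ has mass $-c_4b$ on $I_i$ and mass $c_4b$ on $I_i'$. A pattern with at most $k$ jumps is constant on all but $k$ of these pairs. Hence
$$\Delta_k(u_\xi)\ge c_4b\,(cN-k)\ge c\,h^s\ge c\,\varphi_{n,k}.$$

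*Closeness of the two mixtures.* The vanishing moments give
$$|\mathcal F(\phi_i)(\ell)|\le C\min\big(1,(H|\ell|)^{\lceil\beta\rceil+1}\big).$$
Since $\beta>1/2$, it follows that
$$\sum_{\ell\ne0}|\ell|^{-2\beta}|\mathcal F(\phi_i)(\ell)|^2\le CH^{2a}.\tag{25}$$

Fix all the coordinates of $\xi$ except $\xi_i$. The experiment is then a one-dimensional Gaussian shift, linear in $\xi_i$. By (8), (25) and the definition of $h$, the standardised shift has modulus at most
$$\tau=Cc_4\sqrt n\,b\,KL\,H^a\le Cc_4K/\sqrt{\log n}.$$
Choose $c_4$ so small that $\tau^2\le e^{-3}K$.

The derivative of order $K+1$ of the standard normal density has $L^1$ norm at most $\sqrt{(K+1)!}$. By Taylor's formula and the equality of moments, changing the law of $\xi_i$ from $\mu_0$ to $\mu_1$ changes the law of the data, in total variation, by at most
$$\tau^{K+1}/\sqrt{(K+1)!}\le e^{-K}.$$
Changing the coordinates one at a time, we find that the two mixtures are within $Ne^{-K}\le\alpha/5$ of each other for large $n$.

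Each prior gives probability at least $1-2\alpha/5$ to its hypothesis. So the two errors of any test add up to at least $1-\alpha$. Theorem 2 is proved. ∎

**Proof of Theorem 3.** Fix a smooth periodic $u_*$ of mean zero that equals $(x-1/4)^2$ on $[1/8,3/8]$, is positive on the rest of $(0,1/2)$, and is negative on $(1/2,1)$. Fix a smooth periodic $\tilde u$ of mean zero, equal to $1$ near $1/4$ and compactly supported in $(1/8,3/8)\cup(1/2,1)$.

Put $u_1=c(u_*-h^2\tilde u)$. For small $c$ and $h$, this function belongs to the ball. It has four arcs of alternating sign, each of mass at least $ch^3$ in modulus. A pattern with at most two jumps disagrees with $u_1$ on the whole of one of them. So $\Delta_2(u_1)\ge ch^3$.

For $R>2\nu$, let $\phi=\chi-p\,\omega_{[R,2R]}$, where the polynomial $p$ of degree at most $\lceil\beta\rceil$ cancels the moments up to that order. By scaling, $|p\,\omega_{[R,2R]}|\le C/R$. We can thus fix $R$ such that $y^2-1+\phi(y)\ge0$ for all $y$. For small $h$, the function
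$$u_0=u_1+ch^2\phi\big((\cdot-1/4)/h\big)$$
has mean zero and satisfies $S(u_0)\le2$.

Let $f_0$ and $f_1$ be the periodic $d$-fold primitives of $u_0$ and $u_1$ with mean zero. As in (25), the standardised distance between the two Gaussian laws is at most $C\sqrt n\,h^{3+a}$. Taking for $h$ a small multiple of $n^{-1/(2\beta+5)}$ proves the first assertion.

The second follows because $3/(2\beta+5)<s/(2s+2\beta+1)$ exactly when $s>3(2\beta+1)/(2\beta-1)$. ∎
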